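# PRESCRIBING THE PATHS AND LOOPS OF A SYSTEM OF PIECEWISE LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a piecewise linear map from a compact connected $(n+1)$-manifold $P\subset R^{n+1}$ into $R^n$. For regular $c$, the solutions of $F(x)=c$ form loops and paths, and each path joins boundary solutions of opposite index. We fix the boundary values and prescribe, as a piecewise constant function of $c$, the number of loops and a pairing of opposite indices. For $n\ge2$ every such prescription is realized by a single map of rank $n$ in every piece, provided that the boundary map has rank at least $n-1$ and that the values which are to have solutions form a convex set containing its image. For $n\ge 3$ and unrestricted rank we give a necessary and sufficient condition. For convex $P$ and $n\ge4$, the existence of an extension without loops is decidable, but it becomes undecidable when rank $n$ is required.

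## 1. Introduction

This paper is concerned with the converse of two theorems of Eaves and Scarf [2] about a piecewise linear system $F(x)=c$ of $n$ equations in $n+1$ unknowns. The first says that for regular $c$ the solutions form paths and loops. The second says that the two ends of a path have opposite indices.

The boundary values of $F$ determine the ends and their indices. They leave open which end is joined to which, and hence which solution a pivoting algorithm finds. They also leave open the number of loops, which such an algorithm never visits. We ask whether these features obey any further law when one map has to serve all right-hand sides at once. In particular, can the map be chosen so that no loops occur?

Our main result, Theorem 4.2, applies when $n\ge2$, the domain is a compact connected manifold, and the boundary map has rank at least $n-1$. Suppose that the right-hand sides which are to have solutions form a convex set containing the boundary values. Then the index is the only restriction: every piecewise constant choice of pairings and numbers of loops is realized. Moreover the map has rank $n$ in every piece, so that no piece of the domain is disposed of by collapsing it onto degenerate values. Under the same rank assumption it follows that a single homotopy, without loops, can carry out any piecewise constant rule for selecting solutions of positive index (Theorem 6.1).

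If the rank is unrestricted, we find exactly which prescriptions can be realized for $n\ge3$ (Theorem 5.2). For $n\ge4$ the condition can be tested on one right-hand side at a time. For $n=3$ and a convex domain it can be tested on two at a time, and one is not enough. On a convex domain, loops can always be avoided when $n=2$. When $n\ge4$ it is decidable whether they can be avoided, but undecidable whether they can be avoided by a map of rank $n$.

For a single right-hand side these questions belong to the theory of Hopf and Pontryagin (Milnor [9]); Musin [10] uses the same homotopy classes to force solutions in Sperner-type lemmas. The closest result known to us which controls all values at once is that of Walsh [17]. He shows that a map from a compact connected piecewise linear manifold of dimension at least three to a compact connected polyhedron is homotopic to a surjection with connected fibers exactly when it is onto on fundamental groups. That theorem concerns continuous maps and does not restrict the shape or dimension of the fibers. For smooth maps to surfaces there are related theorems of Saeki [13] and of Gay and Kirby [5]. Cycles in an abstract path-following graph can be removed while preserving the endpoints [16, Theorem 8], but there no map or variable right-hand side is present. We have not found the present question in the literature.

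Several of our tools have antecedents. Lemma 4.1 uses Stallings' folding argument [15], and the connecting arcs of Theorem 5.2 are his "binding ties" [14]. The operations of Section 3 are relatives of the dipole moves of Ferri and Gagliardi [3] and, for $n=2$, of Koenig's stabilization [8]. Standard facts about piecewise linear balls, collars and neighborhoods may be found in [12], and those from homotopy theory in [6].

Our theorems are existence statements. We do not bound the number of pieces, and we do not claim that the absence of loops survives a perturbation of the map.

## 2. Prescriptions of Paths and Loops

Throughout, $n\ge2$, $P$ is a compact connected piecewise linear manifold of dimension $n+1$ in $R^{n+1}$, and $g:\partial P\to R^n$ is piecewise linear. An *extension* is a continuous map on $P$ which agrees with $g$ on $\partial P$. A piecewise linear extension has *full rank* if its rank is $n$ in every piece.

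We recall what is proved in [2, Sections 3 and 5]. A value $c$ is *regular* for a piecewise linear extension $F$ if it is not taken on a face of dimension less than $n$ of any piece. The remaining values lie in finitely many hyperplanes. For regular $c$, the set $F^{-1}(c)$ is a disjoint union of loops and of paths with both ends on $\partial P$, and its pattern is the same for nearby values. The *index* of a boundary solution is the sign of the determinant of $g$ there, with $\partial P$ oriented as the boundary of $P$. The ends of a path have opposite indices. We say that $F$ *has no loops* if there is none at any regular value.

Choose a cube $Q$ containing $g(\partial P)$, a triangulation $T$ of $Q$, and a triangulation of $\partial P$, so that $g$ is simplicial. The $n$-simplices of $T$ will be called *chambers* and its $(n-1)$-simplices *walls*. A *sheet* over a chamber $\sigma$ is an $n$-simplex of $\partial P$ which is mapped onto $\sigma$. For $c$ interior to $\sigma$ there is one boundary solution in each sheet. Half of the sheets over $\sigma$ have index $+1$ and half have index $-1$.

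**2.1. [Definition]** A *prescription* assigns to each chamber $\sigma$ an integer $\ell(\sigma)\ge0$ and a pairing of the positive sheets over $\sigma$ with the negative ones. A chamber is *empty* if it has no sheets and $\ell(\sigma)=0$. The union of the other chambers is the *support*.

**2.2. [Definition]** A piecewise linear extension $F$ *realizes* the prescription if the following holds for all $c$ outside a finite union of hyperplanes. For $c\in\sigma$, the set $F^{-1}(c)$ consists of $\ell(\sigma)$ loops and of one path joining each pair of sheets. For $c\notin Q$ it is empty.

A prescription passes in the obvious way to finer triangulations. The case $n=1$ has been excluded because paths in the plane cannot cross. Six solutions of alternating index on the boundary of a disk, for example, cannot be joined in diametrically opposite pairs.

Call a map *nonsingular* if it is linear and injective on each simplex of some triangulation. We shall use the following general position theorem (Hudson [7, Chapter IV]).

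**2.3. [Theorem]** Let $f$ be a continuous map from a compact polyhedron $X$ to a piecewise linear manifold, possibly with boundary, of dimension at least $\dim X$. If $f$ is nonsingular on a subpolyhedron, then it is homotopic, relative to that subpolyhedron, to a nonsingular map.

The plan of the next two sections is to start with an arbitrary extension of full rank and to reconnect its paths and loops, one chamber at a time. Two of them can be reconnected if they run together as $c$ approaches a wall. The main task is to bring this about without disturbing the pairing elsewhere.

## 3. Two Operations on Labelled Subdivisions

In this section $Y$ is a union of chambers which forms a connected piecewise linear manifold, and all chambers and walls are those of $Y$.

We need subdivisions in which two simplices may have several faces in common. By a *subdivision* we therefore mean a finite regular cell complex whose closed cells are identified with simplices by piecewise linear homeomorphisms, compatibly on faces. Two simplices glued along their entire boundaries, for instance, form a subdivision of a sphere.

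**3.1. [Definition]** A *labelled subdivision* of an $(n+1)$-manifold is a subdivision whose vertices are labelled by vertices of $T$ in such a way that the labels of each $(n+1)$-cell are precisely the vertices of some chamber.

Linear interpolation in each cell gives a piecewise linear map $F$ into $Y$ of full rank. We give names to four kinds of cells:

- a *room* is an $(n+1)$-cell;
- a *door* is an $n$-cell mapped onto a chamber;
- a *panel* is an $n$-cell mapped onto a wall;
- a *hinge* is an $(n-1)$-cell mapped onto a wall.

A room has one repeated label. Two of its facets are therefore doors, and the others are panels. The rooms and doors over a chamber $\sigma$ fit together into paths and loops, which we call the *curves over* $\sigma$. They correspond exactly to the components of $F^{-1}(c)$, for every $c$ interior to $\sigma$.

A panel contains exactly two hinges. For each wall $\omega$ we thus have a graph $\Gamma(\omega)$, whose vertices are the hinges over $\omega$ and whose edges are the panels over $\omega$. If $\omega$ is a wall of $\sigma$, each door over $\sigma$ contains one hinge over $\omega$. For the two doors of a room, these hinges either coincide or lie in a common panel. Hence each curve over $\sigma$ *touches* a single component of $\Gamma(\omega)$. Every component is touched by some curve, since every hinge lies in a door. Two curves which touch the same component will be said to *meet over* $\omega$.

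Let $D$ be the bipartite graph which joins each chamber to its walls. Let $G$ be the bipartite graph which joins each curve to the components it touches. There is a natural projection $G\to D$.

A change of the labelled subdivision is *conservative* if it comes with a map from the old graph $G$ to the new one which commutes with the projections and takes each path to a path with the same ends. Curves which meet continue to meet after a conservative change.

Both of the operations below alter $F$ only in an open $(n+1)$-ball in the interior of $P$. They therefore preserve the boundary values and, since $n+1\ge3$, the homomorphism $\pi_1(P)\to\pi_1(Y)$.

*Insertion.* Let $e$ be an $n$-cell of $P$. Let $\Sigma$ be a piecewise linear $(n+1)$-sphere with a labelled subdivision, containing an $n$-cell $e'$ labelled in the same way as $e$. Cut $\Sigma$ open along $e'$. The result is a ball $B$: it consists of a room containing $e'$ and the complementary ball of that room, glued along a disk in their boundaries. The boundary of $B$ consists of two copies of $e'$.

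Choose a room $s$ of $P$ containing $e$, and glue $B$ to $s$ by identifying one of these copies with $e$. The union is a ball whose boundary is a copy of $\partial s$. Substitute it for $s$, by a piecewise linear homeomorphism extending the identification of the boundaries.

If $e$ is a door, the loop of $\Sigma$ through $e'$ is spliced into the curve through $e$. All other curves of $\Sigma$ become new loops in $P$. The graphs $\Gamma(\omega)$ only gain vertices and edges, so insertion is conservative.

**3.2. [Lemma]** Each of the following can be accomplished by an insertion.

(a) Given a panel $e$ over a wall of $\sigma$, we may add one loop over $\sigma$ whose two doors contain the two hinges of $e$.

(b) Let $\rho$ be an $(n-2)$-simplex of $Y$, and let $a_0,a_1,\dots,a_k=a_0$, with $k\ge2$, be a closed edge walk in its link. Put $\sigma_i=\rho*a_ia_{i+1}$, where $*$ denotes the join. Given a curve $C_0$ over $\sigma_0$, we may add loops $C_1,\dots,C_{k-1}$ over $\sigma_1,\dots,\sigma_{k-1}$ so that $C_{i-1}$ and $C_i$ meet over $\rho*a_i$ for every $i$ modulo $k$.

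For (a), let $w$ be a new vertex bearing the label of $\sigma$ which is missing from $e$. Take for $\Sigma$ two copies of $e*w$ glued along their boundaries.

For (b), let $\Theta$ consist of two $(n-1)$-simplices glued along their boundaries. Label its $n$ vertices by the $n-1$ vertices of $\rho$, using one label twice. Let $Z$ be a cycle of $k$ edges labelled by the given walk, and take $\Sigma=\Theta*Z$. The $i$th edge of $Z$ gives two rooms, which form one loop over $\sigma_i$. Loops belonging to consecutive edges have a hinge in common. Insert $\Sigma$ at a door of $C_0$, cutting it along a door of the loop belonging to the edge $a_0a_1$. This proves the lemma.

*Splitting a hinge.* Suppose that two different curves over $\sigma$ have doors containing the same hinge $h$, which lies over the wall $\omega$. Let $L$ be the link of $h$. Its vertices are the $n$-cells containing $h$, and its edges are the rooms containing $h$. It is a cycle, or an arc if $h\subset\partial P$. The two doors give distinct vertices $u,v$ of $L$ with the same label.

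The cells containing $h$ are the image of the ball $h*L$ under a map which makes identifications only within $\partial h*L$. If $b$ is the barycenter of $h$, then
$$h*L=\partial h*(b*L),$$
and $b*L$ is a two-dimensional disk. We shall subdivide this disk in a different way.

Let $J$ be a subarc of $L$ from $u$ to $v$. Let $uwv$ be a new arc of two edges, where $w$ has the same label as $u$ and $v$. Let $L_1$ be obtained from $L$ by replacing $J$ with $uwv$, and let $L_2$ be the cycle $J\cup uwv$. With new vertices $b_1,b_2$, the complex
$$(b_1*L_1)\cup(b_2*L_2)$$
is a disk having the same boundary as $b*L$. (When $L$ is an arc, $b_1$ takes the place of $b$ on the boundary.) Identify the two disks by a piecewise linear homeomorphism which is the identity on the boundary, and take the join with $\partial h$. This replaces $h*L$ by
$$(h_1*L_1)\cup(h_2*L_2),\qquad h_i=\partial h*b_i,$$
where each $h_i$ is regarded as a single cell, a copy of $h$.

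Each new closed cell meets $\partial h*L$ within a single old cell, and is therefore embedded in $P$. The four additional $(n+1)$-cells $h_i*uw$ and $h_i*wv$ are mapped onto $\sigma$. We thus have a labelled subdivision again.

The old rooms keep their neighbors, except across the two chosen doors. The two curves are cut at these doors. The two cut ends on the side of $J$ are joined through $h_2*w$, and the other two through $h_1*w$. There are two cases.

If at least one curve is a loop, the two *merge* into a single curve. This change is conservative. Indeed, the only loss suffered by any of the graphs $\Gamma$ is that the vertex $h$ is divided into $h_1$ and $h_2$. These remain in one component, because both lie in doors of the merged curve.

If both curves are paths, we obtain two paths, each having one end from each old path. Since the ends of a path have opposite indices, the paths *exchange* their negative ends. This change need not be conservative.

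**3.3. [Lemma]** Suppose that two curves over $\sigma$ meet over a wall. If one of them is a loop they can be merged conservatively, and if both are paths they can be made to exchange their negative ends. No other curve is added or removed, and no other path changes its ends.

To prove this, choose a shortest walk $h^0,\dots,h^k$ in $\Gamma(\omega)$ from a hinge of the first curve to a hinge of the second. If $k=0$, split this hinge. If $k>0$, apply Lemma 3.2(a) to the panel joining $h^0$ and $h^1$, and merge the new loop into the first curve by splitting $h^0$. The first curve now has a door containing $h^1$, and the rest of the walk is undisturbed. The lemma follows by induction on $k$.

## 4. The Main Theorem

We first show that the hypothesis of Lemma 3.3 can be arranged for all pairs of curves simultaneously.

**4.1. [Lemma]** Suppose that the map $F:P\to Y$ of a labelled subdivision is onto on fundamental groups. By conservative changes we can arrange that there is a curve over every chamber of $Y$, and that any two curves over the same chamber meet over each of its walls.

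The argument has three steps.

*Step 1. We make $G\to D$ onto on fundamental groups.* Embed $D$ in $Y$ by means of barycenters. Any two rooms of $P$ are joined by a chain of rooms in which consecutive members share a door or a panel. Such a chain gives a walk in $G$, so $G$ is connected. Every element of $\pi_1(P)$ is represented by a closed chain, and the image of this chain under $F$ is homotopic to the projection of the corresponding walk. Consequently the composite
$$\pi_1(G)\to\pi_1(D)\to\pi_1(Y)$$
is onto.

The dual cell decomposition of the manifold $Y$ shows that the kernel of the second map is normally generated by the cycles of $D$ surrounding the interior $(n-2)$-simplices. Since $\pi_1(D)$ is finitely generated, it is generated by the image of $\pi_1(G)$ together with finitely many walks of the following kind: go from the base chamber to another chamber, go around an $(n-2)$-face of that chamber, and return by the same route.

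Each such walk can be given a closed lift to $G$ by insertions. To extend a lift from a chamber $\rho*a_0a_1$ to an adjacent chamber $\rho*a_1a_2$, apply Lemma 3.2(b) to the walk $a_0a_1a_2a_1a_0$. To go around $\rho$, apply the same lemma to the whole link of $\rho$. Conservative changes preserve the lifts already obtained, so in the end $\pi_1(G)\to\pi_1(D)$ is onto. By extending lifts in the same way we place a curve over every chamber.

*Step 2. We make curves over the same chamber which meet over one wall meet over all of its walls.* Suppose that $C$ and $C'$ lie over $\sigma$ and meet over $\omega$ but not over $\omega'$. Put $\rho=\omega\cap\omega'$ and write $\sigma=\rho*aa'$. Apply Lemma 3.2(b) to $C'$ and the walk $aa'a$. We obtain one new loop over $\sigma$, which meets $C'$ over both $\omega$ and $\omega'$. It therefore meets $C$ over $\omega$, and by Lemma 3.3 we may merge it into $C$. Now $C$ and $C'$ meet over $\omega'$.

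The combined change is conservative and is bijective on curves. Since every component of every graph $\Gamma$ is touched by a curve, the induced map on components is onto. It identifies two components of $\Gamma(\omega')$. The total number of components has therefore fallen, and the process terminates.

*Step 3. We show that this suffices.* Identify curves over the same chamber when they meet, and identify their corresponding edges in $G$. Call the resulting connected graph $\bar G$. By Step 2 the map $\bar G\to D$ is locally injective. By Step 1 it is onto on fundamental groups.

Such a map is injective. For suppose that vertices $x$ and $y$ have the same image, and join them by a walk without backtracking. Its image is a closed walk without backtracking. This image is homotopic, with fixed ends, to the image of a closed walk at $x$ without backtracking, and so the two images are equal. Lifts starting at $x$ are unique, and hence $y=x$.

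There is therefore just one class of curves over each chamber, which proves the lemma.

**4.2. [Theorem]** Let $n\ge2$, and let $g$ have rank at least $n-1$ on each $n$-simplex of $\partial P$. Suppose that the support $Y$ of a prescription is a connected piecewise linear manifold, and that $g$ has an extension $P\to Y$ which is onto on fundamental groups. Then the prescription is realized by a map $F:P\to Y$ of full rank.

The assumptions on $Y$ hold, in particular, whenever $Y$ is convex and contains $g(\partial P)$.

We begin the proof by finding some extension of full rank. Give the vertices of $\partial P$ generic values in $(0,1)$ and interpolate linearly, obtaining a function $t$. By the assumption on the rank, $(g,t)$ is nonsingular. Extend $t$ continuously to $P$, combine it with the given extension of $g$, and apply Theorem 2.3 with target $Y\times[0,1]$. Projection onto $Y$ gives an extension of full rank which is onto on fundamental groups. After refining the triangulations we may assume it simplicial. It then comes from a labelled subdivision.

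Over each chamber, the existing pairing differs from the prescribed one by a permutation of the negative sheets. Any transposition can be carried out by applying Lemma 4.1 and then Lemma 3.3, and this affects no other pairing. After finitely many repetitions all of the pairings are correct.

Apply Lemma 4.1 once more, and then merge loops by Lemma 3.3. Because merging is conservative, we can continue until no loop remains over a chamber which has paths, and exactly one remains over each other chamber of $Y$. These numbers do not exceed the prescribed ones, by the definition of the support. Every chamber of $Y$ has a room over it, and this room has a panel. Lemma 3.2(a) therefore supplies the missing loops one at a time. The proof is complete.

Two of the hypotheses are necessary. A linear map of rank $n$ has rank at least $n-1$ on a hyperplane. Also, the image of a map of full rank is the closure of the set of regular values which it takes, so a realization of full rank maps $P$ into $Y$.

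The condition on fundamental groups cannot be dropped. Let $P=[0,3]\times[0,1]^n$, and let $Y\subset R^n$ be a piecewise linear copy of $(R/2Z)\times[0,1]^{n-1}$. Let $g$ be the restriction of the map which deletes the last coordinate and reduces the first modulo $2$. Over half of $Y$ there are two layers, each with an upper and a lower boundary solution. Pair the upper solution of each layer with the lower solution of the other, and prescribe no loops. An extension into $Y$ lifts to the universal covering of $Y$, and the lift is constant along each path. Our paired solutions have different lifts, so no realization of full rank exists.

## 5. Mappings of Arbitrary Rank

If pieces of lower rank are admitted, we can treat an arbitrary support. Say that a piecewise linear extension is *correct at* a chamber if its solution sets are as prescribed for all $c$ in some nonempty open subset of that chamber.

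**5.1. [Lemma]** If some piecewise linear extension $F$ is correct at every chamber, then the prescription can be realized.

The idea is to stretch each of these open sets over its chamber. By truncating the coordinates of $F$ we may assume that $F(P)\subset Q$. In the open set belonging to $\sigma$ choose a small positively homothetic copy $\sigma'$ of $\sigma$, and use primes for corresponding points and faces.

Divide $\sigma\times[0,1]$ into the frustum $\operatorname{conv}(\sigma\times0\,\cup\,\sigma'\times1)$ and the polytopes $\operatorname{conv}(\omega\times[0,1]\,\cup\,\omega'\times1)$, one for each wall $\omega$ of $\sigma$. Triangulate without adding vertices. For each vertex $v$ of $\sigma$ send $(v,0)$, $(v,1)$ and $(v',1)$ to $v$, and interpolate linearly. The resulting map is the projection on $\sigma\times0$ and on $\partial\sigma\times[0,1]$. These maps therefore fit together to give
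$$r:Q\times[0,1]\to Q,\qquad r(y,0)=y.$$

The outer polytopes are mapped into walls. The frustum is a prism over a simplex, and its triangulation is a staircase of $n+1$ simplices leading from bottom to top. Hence, for $c$ interior to $\sigma$, the set $r^{-1}(c)$ is a single arc from $(c,0)$ to $(c',1)$, lying over the interior of $\sigma$.

Attach $\partial P\times[0,1]$ to $P$ along $\partial P\times1$. By the collar theorem the result may be identified with $P$, with $(x,0)$ corresponding to the boundary point $x$. Use the map $r(F(x),1)$ on the original copy of $P$ and the map $r(g(x),t)$ on the collar. The solutions for the value $c$ consist of $F^{-1}(c')$, with each end prolonged by an arc within the collar of its own sheet. This proves the lemma.

**5.2. [Theorem]** Let $n\ge3$, and let $E$ be the set of barycenters of the empty chambers. The prescription can be realized if and only if $g$ has an extension $P\to R^n\setminus E$.

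A realization omits an interior point of each empty chamber. A homeomorphism supported in the interiors of these chambers moves the omitted points to the barycenters without affecting $g$. The condition is therefore necessary.

For the converse, approximate the given extension by a piecewise linear extension $F$ which still omits $E$. It is correct at the empty chambers. We shall make it correct at one further chamber $\sigma$, while keeping it correct at those already treated. Induction and Lemma 5.1 will then finish the proof.

Choose a regular value $c$ interior to $\sigma$. Let $A$ consist of $c$ and one regular value from the open set of each chamber already treated. The set $W=R^n\setminus A$ is simply connected, because $n\ge3$. The set $V=\operatorname{int}P\setminus F^{-1}(A)$ is connected, because $F^{-1}(A)$ has dimension at most one.

Join a point $p\in V$ to each component of $F^{-1}(c)$ by a polygonal arc in $\operatorname{int}P$. Choose the arcs to meet only at $p$ and to lie in $V$ except for their final points. They form a tree, which is just $p$ if $F^{-1}(c)$ is empty. A short final segment of each arc is already mapped into $\operatorname{int}\sigma$.

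Since $W$ is simply connected and $\operatorname{int}\sigma\setminus\{c\}$ is connected, the map on the rest of the tree can be deformed within $W$ into $\operatorname{int}\sigma\setminus\{c\}$, keeping the final segments fixed. Extend this deformation to one supported in a compact subset of $V$, and make the result piecewise linear. The solution sets of all values near $A$ are unchanged. The whole tree is now mapped into $\operatorname{int}\sigma$.

Let $M$ be a small regular neighborhood in $P$ of the union of the tree and $F^{-1}(c)$. It is a compact connected $(n+1)$-manifold, and $F(M)\subset\operatorname{int}\sigma$. Take a triangulation of $P$ on whose simplices $F$ is linear, in which $M$ and $\partial P$ are full subcomplexes, and in which every simplex meeting $M$ is mapped into $\operatorname{int}\sigma$. The map $g$ is injective on each simplex of $M\cap\partial P$. A small generic perturbation of the values at the other vertices of $M$ therefore makes $F|\partial M$ nonsingular. Values near $c$ are still not taken on the closure of $P\setminus M$.

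Now make a prescription for $M$ and $F|\partial M$, using a fine triangulation in which $\sigma$ is a subcomplex. Over a small chamber near $c$ the sheets correspond to those of $g$ over $\sigma$, with the same indices. Give this chamber the desired pairing and $\ell(\sigma)$ loops. Give every other small chamber in $\sigma$ one loop and any admissible pairing, and leave those outside $\sigma$ empty.

The support is the convex set $\sigma$, so Theorem 4.2 provides a realization $M\to\sigma$. Substitute it for $F|M$. The new map is correct at $\sigma$, and nothing has changed over the interior of another chamber. This proves Theorem 5.2.

The theorem fails for $n=2$. In the example at the end of Section 4, $g$ has an extension omitting $E$. But any realization would omit a point in the hole of the annulus $Y$, and the lifting argument applies equally well to the plane with this point removed.

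The condition of Theorem 5.2 involves all of the empty chambers together. They can in fact be examined separately, or in pairs.

**5.3. [Theorem]** If $n\ge4$, a prescription can be realized if and only if each point of $E$ is omitted by some extension of $g$. If $n=3$ and $P$ is convex, it can be realized if and only if each set of at most two points of $E$ is omitted by some extension.

Only sufficiency needs proof, and we may assume that $E$ is not empty. Up to homotopy, the diagonal map
$$R^n\setminus E\longrightarrow\prod_{e\in E}(R^n\setminus\{e\})$$
is the inclusion of a wedge of $(n-1)$-spheres in their product. The additional cells of the product have dimension at least $2n-2$. The separate extensions define a map from $P$ to the product which agrees with the diagonal image of $g$ on $\partial P$. If $n\ge4$, then $n+1<2n-2$, and this map can be deformed into the wedge relative to $\partial P$. Theorem 5.2 now applies.

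If $n=3$ and $P$ is convex, we must show that $g$ represents zero in $\pi_3$ of a wedge of $2$-spheres. This group is free abelian on the Hopf classes of the spheres and the Whitehead products of distinct pairs [6, Example 4.52]. Each coefficient is detected by projecting onto at most two of the spheres. All of the coefficients therefore vanish, and the theorem follows.

## 6. Applications

### Example I: Selection by a homotopy

Let $S$ be an $n$-simplex, and let $f:S\to S$ be piecewise linear and equal to the identity on $\partial S$. To solve $f(x)=c$ one may deform the identity into $f$ and follow the path which begins at $c$. By the index theorem, the path ends in a piece where $f$ has positive determinant. There is no other constraint, not even one relating the solutions selected in different chambers.

**6.1. [Theorem]** Let $n\ge2$, and let $f$ have rank at least $n-1$ in each piece. Take triangulations for which $f$ is simplicial, and for each chamber of $S$ select a simplex mapped onto it with positive determinant. Then there is a piecewise linear homotopy $F:S\times[0,1]\to S$ of full rank and without loops, with
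$$F(x,0)=f(x),\qquad F(x,1)=x,\qquad F(x,t)=x\ \text{ for }x\in\partial S,$$
such that for every regular $c$ interior to a chamber the path from $(c,1)$ ends in the selected simplex.

The displayed conditions define a boundary map of rank at least $n-1$. The solution $(c,1)$ has index opposite to that of the selected solution. Pair these two, pair the remaining solutions in any way consistent with their indices, and prescribe no loops. The support is $S$, and Theorem 4.2 gives the result.

Since $F$ has full rank and no loops, almost every point of $S\times[0,1]$ lies on a path which can be followed from the boundary.

### Example II: Two equations

With two equations on a convex domain, loops can be avoided whatever the shape of the image of $g$.

**6.2. [Theorem]** Let $n=2$ and let $P$ be convex. Then $g$ has a piecewise linear extension without loops. If $g$ is nonsingular, the extension can be taken to have full rank.

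For the first assertion we use the homotopy $g(x)-td$ of [2], stopped at a depth which depends on $x$. Choose a direction $d$ and a point $c_\sigma$ interior to each chamber, so that the rays $\{c_\sigma+td: t\ge0\}$ are disjoint and miss the vertices of $T$. The inverse image of each ray under $g$ consists of arcs, whose ends are the solutions of $g(x)=c_\sigma$, and of circles, on which $t>0$. Choose a positive piecewise linear function $\varphi$ on $\partial P$ which is greater than $t$ on all of the arcs and less than $t$ on all of the circles.

Identify a collar of $\partial P$ with $\{(x,t):0\le t\le\varphi(x)\}$, and put $F(x,t)=g(x)-td$ there. For values near $c_\sigma$ the solutions in the collar form paths only, and none lies on its inner boundary. A plane with finitely many points removed has $\pi_2=0$. We can therefore extend $F$ over the remaining ball so as to omit every $c_\sigma$. Apply Lemma 5.1 to the pairings so obtained.

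For the second assertion we use the tower construction of Papakyriakopoulos. Consider factorizations $g=j\circ g'$ in which $g'$ is a simplicial map onto a complex $X$, and $j$ is simplicial and locally injective. Choose one for which $X$ has as many simplices as possible. The map $g'$ lifts to the universal covering of $X$, and the image of the lift gives another factorization. By maximality this image projects isomorphically onto $X$. The covering thus has a section, and $X$ is simply connected.

Because $g$ is nonsingular, $X$ is a union of triangles and remains connected when its vertices are removed. A vertex with disconnected link would then give a nontrivial element of $\pi_1(X)$. Each link is therefore connected and, since $j$ is locally injective, it is an arc or a circle. So $X$ is a compact simply connected surface immersed in the plane, that is, a disk.

Identify $X$ with a triangle. Theorem 4.2 gives an extension $F'$ of $g'$ with full rank and no loops. The map $j\circ F'$ has the same two properties, which completes the proof.

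### Example III: Loops which cannot be avoided

**6.3. [Theorem]** If $n\ge4$, then $g$ has a piecewise linear extension without loops if and only if each point outside $g(\partial P)$ is omitted by some extension. If $n=3$ and $P$ is convex, the same holds with pairs of points in place of single points. For convex $P$ and rational data, these conditions are decidable.

An extension without loops omits every regular value outside $g(\partial P)$. Composing it with a small homeomorphism, we can omit any given finite set of points outside $g(\partial P)$. Conversely, apply Theorem 5.3 to any prescription with $\ell=0$.

For convex $P$, Theorem 5.2 reduces the question to whether $g$ is null-homotopic in the complex obtained from $Q$ by deleting the interiors of the empty chambers. This complex is simply connected. Homotopy of simplicial maps from a finite complex to a finite simply connected complex is decidable [4], and the theorem follows.

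When $P$ is convex and $n\ge4$, the obstruction is one element of $\pi_n(S^{n-1})=Z/2$ for each bounded component of $R^n\setminus g(\partial P)$. An essential map onto the boundary of an $n$-simplex shows that it can be nonzero.

When $n=3$, pairs of points are really needed. Let $\Delta$ be a tetrahedron having the origin as a vertex. Let $\psi:[0,1]^2\to\partial\Delta$ be a piecewise linear map of degree one which sends the boundary of the square to the origin. On the boundary of $P=[0,1]^2\times[0,1]^2$ put
$$g(u,v)=\psi(u)-\psi(v).$$
This is the Whitehead product of the spheres $\partial\Delta$ and $-\partial\Delta$. It becomes null-homotopic when either tetrahedron is filled in, so every single point outside its image can be omitted. But no extension omits an interior point of each tetrahedron. Loops must occur over one of the two, and we are free to choose which.

### Example IV: Avoiding loops with full rank

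The requirement of full rank changes the last assertion of Theorem 6.3.

**6.4. [Theorem]** Fix $n\ge4$, and let $P$ be the standard $(n+1)$-simplex. No algorithm decides, given a nonsingular boundary map $g$ with rational data, whether $g$ has a piecewise linear extension of full rank without loops.

We reduce from the problem of deciding whether a finitely presented group $H$ is trivial, which is unsolvable by the theorem of Adian and Rabin [11]. By a theorem of Stallings (see [1]), every finite $2$-complex is homotopy equivalent to a polyhedron in $R^4$. There is therefore a connected complex $X\subset R^n$, with rational vertices, whose fundamental group is $H$. We can find one by enumeration, since an isomorphism of finitely presented groups has a finite certificate.

At an extreme vertex $p$ of $X$ choose closed walks $x_1,\dots,x_k$ generating $H$. Attach at $p$ the boundaries $S_1,\dots,S_k$ of $n$-simplices which meet $X$ and one another only at $p$. Let $Y$ be a rational regular neighborhood of the union. Let $\eta_i$ be the nonzero element of $\pi_n(S_i)$, and put
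$$\alpha=\sum_{i=1}^k(x_i\cdot\eta_i-\eta_i)\in\pi_n(Y).$$

If $H$ is trivial, then $\alpha=0$. If $x_i\ne1$ for some $i$, pass to the universal covering of $X\vee S_1\vee\dots\vee S_k$ and collapse everything except the copy of $S_i$ at the base point. This takes $\alpha$ to $-\eta_i$, so that $\alpha\ne0$.

The class $\alpha$ has a nonsingular representative $g:\partial P\to Y$ which is onto. To obtain it, first deform any representative so that disjoint small simplices of $\partial P$ are mapped linearly onto the $n$-simplices of $Y$. Then apply Theorem 2.3 relative to these simplices. After making $g$ simplicial, we may move the vertices of both subdivisions slightly, within the rational simplices which carry them, so that the data become rational. Such a map, together with a homotopy certifying its class, can again be found by enumeration.

If $H$ is trivial, then $Y$ is simply connected and $g$ extends to a map $P\to Y$. Any prescription with $\ell=0$ has support $Y$, and Theorem 4.2 gives an extension of full rank without loops.

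Conversely, suppose that such an extension exists. It takes no regular value outside $Y$ and, having full rank, it maps all of $P$ into $Y$. Hence $\alpha=0$ and $H$ is trivial. This proves Theorem 6.4.

For $n=2$ the corresponding question always has an affirmative answer, by Theorem 6.2. We have not determined whether it is decidable for $n=3$.

## BIBLIOGRAPHY

[1] Dranišnikov, A. N. and D. Repovš. "Embeddings up to Homotopy Type in Euclidean Space," *Bull. Austral. Math. Soc.*, 47 (1993), 145–148.

[2] Eaves, B. C. and H. Scarf. "The Solution of Systems of Piecewise Linear Equations," Cowles Foundation Discussion Paper No. 390 (1975); *Math. Oper. Res.*, 1 (1976), 1–27.

[3] Ferri, M. and C. Gagliardi. "Crystallisation Moves," *Pacific J. Math.*, 100 (1982), 85–103.

[4] Filakovský, M. and L. Vokřínek. "Are Two Given Maps Homotopic? An Algorithmic Viewpoint," *Found. Comput. Math.*, 20 (2020), 311–330.

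[5] Gay, D. T. and R. Kirby. "Indefinite Morse 2-Functions: Broken Fibrations and Generalizations," *Geom. Topol.*, 19 (2015), 2465–2534.

[6] Hatcher, A. *Algebraic Topology*. Cambridge: Cambridge University Press, 2002.

[7] Hudson, J. F. P. *Piecewise Linear Topology*. New York: Benjamin, 1969.

[8] Koenig, D. "Trisections of 3-Manifolds," preprint, 2018.

[9] Milnor, J. W. *Topology from the Differentiable Viewpoint*. Charlottesville: University Press of Virginia, 1965.

[10] Musin, O. R. "Homotopy Invariants of Covers and KKM Type Lemmas," arXiv:1505.07629.

[11] Rabin, M. O. "Recursive Unsolvability of Group Theoretic Problems," *Ann. of Math.*, 67 (1958), 172–194.

[12] Rourke, C. P. and B. J. Sanderson. *Introduction to Piecewise-Linear Topology*. Berlin: Springer, 1972.

[13] Saeki, O. "Elimination of Definite Fold," *Kyushu J. Math.*, 60 (2006), 363–382.

[14] Stallings, J. R. "A Topological Proof of Grushko's Theorem on Free Products," *Math. Z.*, 90 (1965), 1–8.

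[15] Stallings, J. R. "Topology of Finite Graphs," *Invent. Math.*, 71 (1983), 551–565.

[16] "The True Complexity of Gradient Descent," arXiv:2612.45146.

[17] Walsh, J. J. "Monotone and Open Mappings on Manifolds. I," *Trans. Amer. Math. Soc.*, 209 (1975), 419–432.
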